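# How Many Function Values Do Probabilistic Gradient Models Need? A Sharp Threshold at Probability One Third

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levenberg–Marquardt and trust-region methods converge when their gradient model is accurate only with some probability $p>0$, because they check every step against the objective function. We determine how much of this checking is necessary. We count the function values needed to find an $\epsilon$-stationary point, in the worst case over all dimensions and all such models, when calls to the model are free. The objective is bounded below and has a Lipschitz gradient that points outward on a known sphere. For $p>1/2$ no value is needed. For $1/3<p\le1/2$ exactly two are needed, although our method then makes exponentially many gradient calls. For $p\le1/3$ the number is of order $\epsilon^{-2}$, up to logarithmic factors. If function values carry Gaussian noise of fixed variance, the three answers become zero, $\epsilon^{-4}$ and, up to logarithmic factors, $p^{-1}\epsilon^{-6}$. The lower bounds hold for all randomized methods and already for nonlinear least squares.

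**Key words.** random models, Levenberg–Marquardt method, nonlinear least squares, oracle complexity, lower bounds, noisy function values

## 1. Introduction

This paper concerns the minimization of a smooth nonconvex function, typically a sum of squares, whose gradient is replaced by a random model. The model must be accurate with probability at least $p$, given the past. Nothing is required of it the rest of the time. Bandeira, Scheinberg, and Vicente [2] introduced this setting for trust-region methods with $p\ge1/2$. Motivated by data assimilation, Bergou, Gratton, and Vicente [5] showed that a Levenberg–Marquardt method converges for every $p>0$ if its regularization update is tuned to $p$.

Such a method survives a majority of wrong gradients because its ratio test uses function values that can be trusted. For fixed $p$, methods of this kind use $O(\epsilon^{-2})$ exact values to reach a gradient of norm $\epsilon$ [9, 11]. Noisy values must be averaged to accuracy $O(\epsilon^2)$, which leads to about $\epsilon^{-6}$ samples [6, 13]. See [4] for a Levenberg–Marquardt version and [3] for a survey. It is natural to ask whether this expense is necessary, or whether repeated and cross-checked gradient calls could replace it. The standard lower bounds [1, 8, 12] do not answer the question, since they charge for gradient calls.

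Let the gradient be $L$-Lipschitz and point outward on a known sphere, and let $\Delta$ bound the initial optimality gap. We prove that, for small $\epsilon$ and with free gradient calls, the number of function values needed is as follows. A tilde hides logarithmic factors.

| probability | exact values | Gaussian noise, $\sigma\ge\epsilon^2/L$ |
|---|---|---|
| $p>1/2$ | $0$ | $0$ |
| $1/3<p\le1/2$ | $2$ | $\Theta(\sigma^2L^2\epsilon^{-4})$ |
| $p\le1/3$ | $\tilde\Theta(L\Delta\epsilon^{-2})$ | $\tilde\Theta(\sigma^2L^3\Delta\,p^{-1}\epsilon^{-6})$ |

The first row follows from a classical voting argument [15]. One might expect the problem to become hard as soon as voting fails, but the jump occurs at $1/3$. Above $1/3$ the model can support only two candidate gradients at each point. Brouwer's theorem then yields two points, at least one of which is nearly stationary for each function compatible with the model. At $1/3$ a third candidate is available. We use it to build exponentially many functions that share a single gradient model and have pairwise disjoint sets of nearly stationary points.

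The upper bounds in the first and last rows use polynomially many gradient calls. The one in the middle row uses a number exponential in the dimension. It locates the threshold and is not meant as a practical method.

Several ideas come from earlier work. Short lists and small amounts of trusted data were used against a corrupted majority in [10]. Gradient errors that are adversarial but bounded, a different model, are studied in [16]. Hidden descent paths appear in [12, 17]. Our paths are laid out by a variant of Bourgain's embedding of trees [7], and we analyze them with the variance identity familiar from Kirszbraun's extension theorem. We know of no earlier appearance of the threshold $1/3$ in this setting, nor of the lower bounds in the last row.

Section 2 states the assumptions and the main result. Section 3 gives methods that validate the gradient model, and section 4 treats $p>1/3$. The functions sharing one model are built in section 5, and the lower bound is derived in section 6. Section 7 returns to least squares and data assimilation, and section 8 concludes. Norms are Euclidean and logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

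## 2. Probabilistic gradient models and the cost of function values

We consider $\min_{x\in\mathbb R^n}f(x)$ with starting point $0$. A point is *$\epsilon$-stationary* if $\|\nabla f(x)\|\le\epsilon$.

**Assumption 2.1.** The gradient of $f$ is $L$-Lipschitz on $\mathbb R^n$, and $f(0)-\inf f\le\Delta$.

**Assumption 2.2.** One has $x^\top\nabla f(x)\ge0$ whenever $\|x\|=R$.

Only the upper bound of section 4 uses Assumption 2.2. All our hard instances satisfy it.

**Assumption 2.3.** A call to the gradient model at a point $x$, with a tolerance $\eta>0$ chosen by the method, returns a vector $g$ such that
$$P\big(\|g-\nabla f(x)\|\le\eta\ \big|\ \text{past}\big)\ \ge\ p ,$$
where the past includes $x$ and $\eta$. A function evaluation returns $f(x)$ plus an independent $N(0,\sigma^2)$ error, with $\sigma\ge0$.

This is the oracle form of [5, Assumption 3.1]. There the tolerance is a multiple of a negative power of the regularization parameter, and $\sigma=0$.

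A *method* is any randomized procedure that knows $n,R,L,\Delta,p,\sigma,\epsilon$ and makes finitely many gradient calls. Let $M^*$ be the least integer $M$ with the following property. For every $n$ and $R$, some method using at most $M$ function evaluations returns an $\epsilon$-stationary point with probability at least $3/4$ whenever Assumptions 2.1–2.3 hold. We write
$$T=\frac{L\Delta}{\epsilon^2},\qquad S=\frac{\sigma^2L^2}{\epsilon^4},\qquad \Lambda=\log\frac1p\,\log\frac Tp ,$$
and assume $T\ge2$ throughout.

**Theorem 2.1.**

(i) *If $p>1/2$, then $M^*=0$.*

(ii) *If $1/3<p\le1/2$, then $M^*=2$ when $\sigma=0$, and $S/64\le M^*\le CS$ when $S\ge1$.*

(iii) *If $p\le1/3$ and $T\ge C\Lambda$, then*
$$\frac{cT}{\Lambda}\le M^*\le CT\quad\text{when }\sigma=0,\qquad
\frac{c\,TS}{p\Lambda^3}\le M^*\le\frac{C\,TS}{p}\log^2\frac Tp\quad\text{when }S\ge1 .$$

## 3. Methods that validate the gradient model

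We begin with two ways of extracting a good vector from unreliable answers. The first is voting.

**Lemma 3.1.** *Let $r\in\{1,2\}$, $p>1/(r+1)$, $\xi>0$, and $\delta\in(0,1)$. From $K=\lceil\frac12(p-\frac1{r+1})^{-2}\log\frac1\delta\rceil$ gradient calls at $x$ one can form a list of at most $r$ vectors which, with probability at least $1-\delta$, contains a vector within $\xi$ of $\nabla f(x)$.*

*Proof.* Use the tolerance $\eta=\xi/5$. The number of accurate answers stochastically dominates a binomial variable with parameters $K$ and $p$. By Hoeffding's inequality it exceeds $K/(r+1)$ with probability at least $1-\delta$.

Call an answer popular if more than $K/(r+1)$ answers lie within $2\eta$ of it. List a maximal set of popular answers with pairwise distances greater than $4\eta$. Their $2\eta$-neighborhoods are disjoint, so there are at most $r$ of them. On the event above, an accurate answer is popular and hence within $4\eta$ of the list. ∎

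The second way uses function values. The rule of comparing the farthest pair first is borrowed from [14].

**Lemma 3.2.** *Let Assumption 2.1 hold, and suppose that one of $K$ given vectors is within $\xi$ of $\nabla f(x)$.*

(a) *Let $m=1+\lfloor16\sigma^2L^2\xi^{-4}\log(2K/\delta)\rfloor$. Using at most $2(K-1)m$ function evaluations one can select, with probability at least $1-\delta$, a vector within $5\xi$ of $\nabla f(x)$.*

(b) *If $\sigma=0$, two evaluations suffice to select a vector within $9K^3\xi$ of $\nabla f(x)$.*

*Proof.* Let $g^*$ be the accurate vector. For a unit vector $e$, let $Y(e)$ be the forward difference quotient along $e$ with step $\xi/L$, each of the two values being averaged over $m$ evaluations. Its bias is at most $\xi/2$ and its variance is $2\sigma^2L^2/(m\xi^2)$. Thus, except with probability $\delta/K$, and always if $\sigma=0$,
$$|Y(e)-e^\top g^*|\le2\xi. \tag{1}$$

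(a) While two distinct vectors remain, take a farthest pair $g,g'$ and set $e=(g-g')/\|g-g'\|$. Discard the one whose component along $e$ is farther from $Y(e)$. Suppose that (1) holds in every comparison. If $g^*$ is discarded in favor of $g$, both components are within $2\xi$ of $Y(e)$, so $\|g-g^*\|\le4\xi$. This distance is the diameter of the remaining set. In every case the last survivor is within $4\xi$ of $g^*$.

(b) We may assume that the vectors are not all equal. Let $\zeta$ be a standard Gaussian vector in their span. For each pair, $|\zeta^\top(g-g')|<\|g-g'\|/K^2$ has probability at most $0.8/K^2$. Also $\|\zeta\|^2>2K$ has probability at most $1/2$. Hence some unit vector $e$ satisfies $|e^\top(g-g')|\ge\|g-g'\|/(2K^3)$ for all pairs. Select the $g$ that minimizes $|Y(e)-e^\top g|$. By (1), $\|g-g^*\|\le8K^3\xi$. ∎

**Algorithm 3.1 (descent with validated gradient models).**

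**Initialization.** Set $x_0=0$, $I=\lceil11T\rceil$, and $\delta=1/(8I)$.

**For** $j=0,\dots,I-1$

1. If $p>1/2$, obtain $g_j$ from Lemma 3.1 with $r=1$ and $\xi=\epsilon/4$. Otherwise make $K=\lceil p^{-1}\log(1/\delta)\rceil$ calls at $x_j$ with tolerance $\xi$ and select $g_j$ by Lemma 3.2. Use part (b) with $\xi=\epsilon/(36K^3)$ if $\sigma=0$, and part (a) with $\xi=\epsilon/20$ if $\sigma>0$.
2. If $\|g_j\|\le3\epsilon/4$, return $x_j$. Otherwise set $x_{j+1}=x_j-g_j/L$.

Here and below, an algorithm that cannot continue returns an arbitrary point.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.3, Algorithm 3.1 returns an $\epsilon$-stationary point with probability at least $3/4$. If $p>1/2$, it uses no function values. If $p\le1/2$, it uses $O(p^{-1}T\log T)$ gradient calls, together with $O(T)$ function values when $\sigma=0$ and $O(p^{-1}TS\log^2(T/p))$ when $S\ge1$.*

*Proof.* When $p\le1/2$, all $K$ answers of an iteration are inaccurate with probability at most $(1-p)^K\le\delta$. By the two lemmas and a union bound, with probability at least $3/4$ every $g_j$ is within $\epsilon/4$ of $\nabla f(x_j)$. A point returned in step 2 is then $\epsilon$-stationary. At any other iteration $\|\nabla f(x_j)\|\ge\epsilon/2$, and
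$$f(x_j)-f(x_{j+1})\ge\frac{\|\nabla f(x_j)\|^2-\|g_j-\nabla f(x_j)\|^2}{2L}\ge\frac{3\epsilon^2}{32L}.$$
There are at most $32T/3<I$ such iterations. The counts follow from Lemma 3.2. ∎

## 4. Probabilities above one third

For $p>1/3$, voting leaves two candidates at each point. They can merge and separate many times, so a very large number of functions may be compatible with the lists. Nevertheless, two points serve all of them.

We use Brouwer's theorem in the following form. A continuous map $G$ from $B=\{x:\|x\|\le R\}$ to $\mathbb R^n$ has a zero if it is *outward*, meaning that $x^\top G(x)\ge0$ when $\|x\|=R$.

**Lemma 4.1.** *Let $\mathcal C$ be a nonempty family of outward $L$-Lipschitz maps $B\to\mathbb R^n$, and let $\eta>0$. Suppose that, for each $x\in B$, the set $\mathcal C(x)=\{g(x):g\in\mathcal C\}$ is covered by two sets of diameter at most $\eta$. Then there are $x,x'\in B$ such that*
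$$\min\{\|g(x)\|,\|g(x')\|\}\le6\eta\qquad\text{for every }g\in\mathcal C .$$

*Proof.* The function $s(x)=\operatorname{diam}\mathcal C(x)$ is $2L$-Lipschitz. The set $U=\{x\in B:s(x)>5\eta\}$ and its connected components are therefore relatively open.

At $x\in U$, the two covering sets divide $\mathcal C$ into two nonempty classes. Values in the same class are within $\eta$ of each other, and values in different classes are more than $3\eta$ apart. For any $g,g'\in\mathcal C$, the continuous function $\|g-g'\|$ thus avoids $(\eta,3\eta]$ on $U$. It follows that the division into classes is constant on each component of $U$.

Suppose that the conclusion fails. This has two consequences.

First, for each component $O$ some $g_O\in\mathcal C$ has no zero in $O$. Otherwise a member of the first class vanishes at some $x\in O$ and a member of the second vanishes at some $x'\in O$. Every map then has norm at most $\eta$ at one of these points.

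Second, if $s(x)\le6\eta$, the convex hull of $\mathcal C(x)$ does not contain $0$. Otherwise every map has norm at most $6\eta$ at $x$.

Now fix $g_0\in\mathcal C$ and let $\omega=\min\{1,\max\{0,s/\eta-5\}\}$. Define
$$G=(1-\omega)g_0+\omega g_O\quad\text{on each component }O,\qquad G=g_0\quad\text{on }B\setminus U .$$
This map is continuous on $U$. It is continuous at the other points because $\|G-g_0\|\le\omega s$. It is outward, being pointwise a convex combination of outward maps. Where $s\ge6\eta$ it equals $g_O\neq0$, and elsewhere it is nonzero by the second consequence. This contradicts Brouwer's theorem. ∎

**Algorithm 4.1 (two candidates and one comparison).**

**Initialization.** Choose $\delta\in(0,1)$, set $\xi=\epsilon/35$, and take a finite $(\xi/L)$-net $\mathcal N\subset B$.

1. At each point of $\mathcal N$ form the list of Lemma 3.1, with $r=2$ and failure probability $\delta/|\mathcal N|$. Let $\mathcal C$ be the family of outward $L$-Lipschitz maps that are within $\xi$ of the list at every point of $\mathcal N$.
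2. Choose $x,x'\in\mathcal N$ such that $\min\{\|g(x)\|,\|g(x')\|\}\le25\xi$ for all $g\in\mathcal C$.
3. Apply Lemma 3.2(a) to the list at $x$. Return $x$ if the selected vector has norm at most $30\xi$, and return $x'$ otherwise.

**Theorem 4.1.** *Let Assumptions 2.1–2.3 hold with $p>1/3$. With probability at least $1-\delta$, and without function values, steps 1–2 produce two points of which at least one is $\epsilon$-stationary. With probability at least $1-2\delta$ the returned point is $\epsilon$-stationary. At most $2+CS\log(4/\delta)$ function values are used.*

*Proof.* With probability at least $1-\delta$, the restriction of $\nabla f$ to $B$ belongs to $\mathcal C$. Each $\mathcal C(x)$ is covered by two balls of radius $2\xi$, centered at the vectors listed at a nearest net point. Lemma 4.1 applies with $\eta=4\xi$. Moving its two points to the net shows that step 2 can be carried out.

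Except with probability $\delta$, the vector selected in step 3 is within $5\xi$ of $\nabla f(x)$. If $x$ is returned, then $\|\nabla f(x)\|\le35\xi=\epsilon$. Otherwise $\|\nabla f(x)\|>25\xi$, and so $\|\nabla f(x')\|\le25\xi$. ∎

The final comparison cannot be avoided.

**Proposition 4.1.** *If $p\le1/2$, then $M^*\ge S/64$. If also $\sigma=0$, then $M^*\ge2$.*

*Proof.* Take $n=1$, $b=2\epsilon/L$, $R=2b$, and $f_\pm(x)=2\epsilon\sqrt{b^2+(x\mp b)^2}$. Both functions satisfy Assumptions 2.1 and 2.2. Their $\epsilon$-stationary sets $\{|x\mp b|\le b/\sqrt3\}$ are disjoint, and $|f_+-f_-|\le8\epsilon^2/L$. The model that returns $f_+'(x)$ or $f_-'(x)$ with equal probabilities is admissible for both.

A successful method must have output laws at total variation distance at least $1/2$ in the two cases. If $\sigma>0$, their Kullback–Leibler divergence after $M$ evaluations is at most $32M/S$. Pinsker's inequality then gives $M\ge S/64$.

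If $\sigma=0$, add to $f_\pm$ a constant that is uniformly distributed on $[0,32\epsilon^2/L]$. With a single evaluation, the two laws are at distance at most $1/4$. ∎

## 5. Functions that share one gradient model

We now build $k^d$ functions whose gradients take at most $k+1$ different values at each point. Each function descends along one branch of a tree. At a fork, $k$ of the values point into the $k$ children. The remaining one points backward and serves every function whose branch left earlier. The difficulty is to extend this picture to the whole space without creating stationary points or further gradient values.

### 5.1. A tree of separating curves

Fix integers $k\ge2$ and $d\ge1$, and set
$$H=2\cdot10^6\log k,\qquad t_j=(j+\tfrac12)H .$$
A *node* is a word $v$ of length $|v|\le d$ over $\{1,\dots,k\}$. The *root* is the empty word, and a *leaf* has length $d$. We write $v\preceq w$ if $v$ is a prefix of $w$, and $u_j$ for the prefix of length $j$ of a leaf $u$.

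We assign unit vectors $e_v$ to the nodes other than the root, with three properties. Nodes of different lengths have orthogonal vectors. Siblings have orthogonal vectors. Distinct nodes of equal length satisfy $1\le\|e_v-e_{v'}\|^2\le3$.

To obtain them, let $m=\lceil16d\log k\rceil$. Hoeffding's inequality for random signs gives unit vectors $\zeta_v\in\mathbb R^m$, indexed by the nodes that are not leaves, with $|\zeta_v^\top\zeta_{v'}|\le1/2$ for $v\ne v'$. For the child $vi$ of $v$ put $e_{vi}=\mathbf e_{|v|+1}\otimes\zeta_v\otimes\mathbf e_i\in\mathbb R^{dmk}$, where the $\mathbf e$'s are coordinate vectors.

Fix a smooth nondecreasing function $\theta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $s_j=\max\{t-t_j,0\}$, define
$$\psi_j(t)=64\,\theta(s_j)\sqrt{Hs_j}\quad(j<d),\qquad \psi_d(t)=64\,\theta(s_d)\sqrt{Hs_d+s_d^2}.$$
To each leaf $u$ we attach the smooth curve
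$$y_u(t)=\sum_{j=1}^d\psi_j(t)\,e_{u_j}.$$
The curves of two leaves that first differ at position $i$ coincide for $t\le t_i$. Afterward they move apart steadily, as the next lemma shows. Its proof is in the appendix.

**Lemma 5.1.** *There is an absolute constant $C_1$ such that $V=C_1\sqrt{\log(kd)}\ge1$ bounds $\|\dot y_u\|$ and $\|\ddot y_u\|$. If $u,u'$ first differ at position $i$ and $D=y_u-y_{u'}$, then for all $t$,*
$$\|D\|\ge10(t-t_i-1), \tag{2}$$
$$D^\top\dot D\ge8\big(\|D\|-128\sqrt H\big). \tag{3}$$

### 5.2. The functions

Let $n=1+dmk$ and write points of $\mathbb R^n$ as $x=(Vt,y)$. For leaves $u$ and nodes $v$ set
$$\rho_u=\sqrt{1+\|y-y_u(t)\|^2},\qquad \phi_u=t-\rho_u,\qquad
\tau_v=\log\Big(k^{|v|-d}\sum_{u\succeq v}e^{\phi_u}\Big),$$
where the sum is over leaves. For $v\preceq w$ we have
$$\tau_w-(|w|-|v|)\log k\ \le\ \tau_v\ \le\ \max_{u\succeq v}\phi_u . \tag{4}$$
Moreover, $\nabla\tau_v$ is a convex combination of the $\nabla\phi_u$ with $u\succeq v$.

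Define $\chi_0,\dots,\chi_d$ by $\chi_j(0)=0$ and
$$\chi_0'(s)=2-2\theta(s-H),\qquad \chi_j'(s)=2\theta(s-jH)-2\theta(s-(j+1)H)\quad(j\ge1).$$
Each $\chi_j$ is nondecreasing, $2$-Lipschitz, and constant for $s\ge(j+1)H+1$. For $j\ge1$ it vanishes for $s\le jH$ and takes values in $[0,2H]$. For a leaf $\pi$, put
$$h_\pi=t-\sum_{v\preceq\pi}\beta_v,\qquad \beta_v=\chi_{|v|}(\tau_v),\qquad Z_\pi=\{x:\phi_\pi>(d+1)H\}.$$
Call a node $v$ *lit* at $x$ if it is the root or if $\tau_v(x)>|v|H$. If $v$ is not lit, then $\beta_v$ and all its derivatives vanish at $x$.

**Lemma 5.2.** *The sets $Z_\pi$ are pairwise disjoint. For every $x$ there is a node $a=a(x)$, not a leaf, with the following properties.*

(a) *The lit nodes are the prefixes of $a$, including $a$, and possibly some children of $a$.*

(b) *Unless $v$ is $a$ or a child of $a$, all derivatives of $\beta_v$ of positive order vanish at $x$.*

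*In particular, $\nabla h_\pi(x)$ takes at most $k+1$ values as $\pi$ ranges over the leaves.*

*Proof.* Let $v,v'$ be incomparable nodes that first differ at position $i$. We claim that
$$\tau_v>(i+1)H\quad\text{and}\quad\tau_{v'}>iH\quad\text{cannot both hold.} \tag{5}$$
Otherwise (4) gives leaves $u\succeq v$ and $u'\succeq v'$ with $\phi_u>(i+1)H$ and $\phi_{u'}>iH$. Then $t-t_i>H/2$ and $\|y_u-y_{u'}\|\le\rho_u+\rho_{u'}<2(t-t_i)$, contrary to (2). Since $\tau_\pi=\phi_\pi$ for leaves, (5) shows that the $Z_\pi$ are disjoint. It also shows that two incomparable lit nodes must be siblings.

If only the root is lit, let $a$ be the root. Otherwise let $a$ be the parent of a longest lit node $w$. By (4), each proper prefix $v$ of $w$ satisfies
$$\tau_v>|v|H+(|w|-|v|)(H-\log k).$$
So $v$ is lit, which proves (a). If $v$ is a proper prefix of $a$, the same inequality gives $\tau_v>(|v|+1)H+1$, where $\chi_{|v|}$ is constant. This proves (b).

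By (b), $\nabla h_\pi(x)=\nabla t$ if $a\not\preceq\pi$. If $a\preceq\pi$, the gradient depends only on the child of $a$ through which $\pi$ passes. ∎

The next lemma is the main step of the construction.

**Lemma 5.3.** *If $x\notin Z_\pi$, then $\|\nabla h_\pi(x)\|\ge1/(12V)$.*

*Proof.* Write $h=h_\pi$. As the first coordinate of $x$ is $Vt$, it suffices to show that
$$|\partial_th|+5V\|\nabla_yh\|\ge\tfrac12 . \tag{6}$$
Let $\kappa=\sum_i\chi_i'(\tau_{\pi_i})\ge0$. If $\kappa=0$, then $\partial_th=1$. Otherwise let $j$ be the smallest index with $\chi_j'(\tau_{\pi_j})>0$. There is a probability distribution on the leaves $u\succeq\pi_j$, with expectation $E$, such that $\nabla h=\nabla t-\kappa E\nabla\phi_u$. With $z_u=y-y_u(t)$ and $\mu=E[z_u/\rho_u]$, this reads
$$\nabla_yh=\kappa\mu,\qquad \partial_th=1-\kappa\big(1+E[z_u^\top\dot y_u/\rho_u]\big). \tag{7}$$

*Case 1: $j=d$ or $t\le t_{j+1}$.* All curves below $\pi_j$ have the same position and velocity at time $t$. Hence $\tau_{\pi_i}=\phi_\pi$ for $i\ge j$, and (7) gives $\partial_th+\dot y_\pi^\top\nabla_yh=1-\kappa$. This proves (6) unless $1/2<\kappa<3/2$, which we now assume.

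Since $x\notin Z_\pi$, the sum defining $\kappa$ telescopes to $2$ if $j=0$ and to $2\theta(\phi_\pi-jH)$ if $j\ge1$. Therefore $j\ge1$ and $jH<\phi_\pi<jH+1$. If $t\le t_j$, then $\tau_{\pi_{j-1}}=\phi_\pi$ and $\chi_{j-1}'(\phi_\pi)=2-\kappa>0$, contrary to the choice of $j$. So $t>t_j$ and $\rho_\pi>H/2-1$. Then $\|\nabla_yh\|=\kappa\|z_\pi\|/\rho_\pi>1/4$, and (6) holds.

*Case 2: $j<d$ and $t>t_{j+1}$.* We first show that $y$ is far from every curve below $\pi_j$. Let $j'\le d$ be the largest index with $t_{j'}<t$, so that $j'-j\le1+(t-t_{j+1})/H$. For a leaf $u\succeq\pi_j$ we have $\tau_{u_{j'}}=\phi_u$. By (4) and the choice of $j$,
$$\phi_u\le\tau_{\pi_j}+(j'-j)\log k<(j+1)H+1+(j'-j)\log k .$$
Consequently $\rho_u\ge H/2-1-\log k\ge H/4$.

Let $\nu=E[1/\rho_u]\le4/H$, and let $E'$ be the expectation obtained by reweighting with $1/(\nu\rho_u)$. Then $E'z_u=\mu/\nu$. Take independent $u,u'$ under $E'$ and let $D=y_u-y_{u'}=z_{u'}-z_u$. Expanding a covariance gives
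$$E[z_u^\top\dot y_u/\rho_u]=\nu E'[z_u^\top\dot y_u]=\mu^\top E'\dot y_u-\tfrac\nu2E'[D^\top\dot D].$$
By Jensen's inequality,
$$\nu E'\|D\|\ge\nu E'\|z_u-E'z_u\|\ge E[\|z_u\|/\rho_u]-\|\mu\|\ge1-\nu-\|\mu\| .$$
Inequality (3) also holds when $u=u'$, and the choice of $H$ gives $\nu(1+128\sqrt H)\le1/2$. Hence
$$1+E[z_u^\top\dot y_u/\rho_u]\le1+V\|\mu\|-4\big(\tfrac12-\|\mu\|\big)\le5V\|\mu\| .$$
Now (7) yields $\partial_th\ge1-5V\|\nabla_yh\|$, which implies (6). ∎

The two remaining properties are proved in the appendix. The second one is responsible for the factor $1/p$ in the noisy lower bound.

**Lemma 5.4.** *Each $h_\pi$ is smooth, its gradient is Lipschitz with an absolute constant $C_2$, and $h_\pi(0)-\inf h_\pi\le3dH$. For all sufficiently large $\|x\|$, one has $x^\top\nabla h_\pi(x)>0$ for every $\pi$.*

**Lemma 5.5.** *For every $x$ there is a number $b(x)$ such that, with $a=a(x)$,*
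$$\sum_{i=1}^k\big(\beta_{ai}(x)-b(x)\big)^2\le72H^2 .$$

## 6. Probabilities at or below one third

A value of $h_\pi$ essentially measures how far $\pi$ follows the branch selected by the query. We show that such values identify $\pi$ only slowly. The random alarms in the proof resemble the random reveals of [1], but here they serve only as a device for analyzing Gaussian noise.

**Lemma 6.1.** *Let $d\ge14$, $\sigma_0\ge0$, and let $\pi$ be a uniformly random leaf. Suppose that a randomized procedure observes $M\le c\,d\,(1+k\sigma_0^2/H^2)$ values of $h_\pi$ with independent $N(0,\sigma_0^2)$ errors, and then returns $N\le e^{d/10}$ points. The probability that one of them lies in $Z_\pi$ is at most $1/2$.*

*Proof.* *Step 1: one query.* Fix a point $x$ and a node $v$, and let $a=a(x)$. If $v\not\preceq a$, no node strictly below $v$ is lit. Then $h_\pi(x)$ has the same value for all $\pi\succeq v$, and we denote it by $h_v$.

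Suppose instead that $v\preceq a$. Let $W$ be the set of nodes $w\not\preceq a$ whose parent lies on the path from $v$ to $a$. Every $\pi\succeq v$ passes through exactly one $w\in W$, and then $h_\pi(x)=h_w$. For each value of $\ell_w=|w|-|v|\ge1$ there are at most $k$ such nodes. Define a default value
$$\bar h=t-\sum_{v'\preceq v}\beta_{v'}(x)-\mathbf 1_{\{v=a\}}\,b(x),$$
and put $X_w=h_w-\bar h$.

If $v=a$, then $\ell_w=1$ for all $w$, and $\sum_wX_w^2\le72H^2$ by Lemma 5.5. If $v\ne a$, then $|X_w|\le2H\ell_w$. Moreover $X_w=0$ when $\ell_w=1$, because such a $w$ is not lit. With $\lambda=3/2$ we have $\lambda/k\le3/4$, and in both cases
$$\sum_{w\in W}(\lambda/k)^{\ell_w}\le6,\qquad \sum_{w\in W}(\lambda/k)^{\ell_w}X_w^2\le\frac{CH^2}{k}. \tag{8}$$

*Step 2: two experiments.* We maintain a marker $v\preceq\pi$, initially the root. At a query with $v\not\preceq a$, the marker stays and the answer is $h_v$ plus noise. At a query with $v\preceq a$, let $w\in W$ be the node on $\pi$. An alarm occurs with probability
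$$q_w=\min\{1,\,10X_w^2/\sigma_0^2\}\qquad(q_w=1\text{ if }\sigma_0=0),$$
and it moves the marker to $w$.

In the true experiment $P$, the answer is $h_w$ plus noise regardless of the alarm. In the auxiliary experiment $Q$, it is $h_w$ plus noise after an alarm and $\bar h$ plus noise otherwise.

If $\sigma_0=0$, then $P=Q$. Otherwise, by the chain rule, a query contributes $(1-q_w)X_w^2/(2\sigma_0^2)\le q_w/20$ to the divergence between the joint laws of the leaf, alarms, and answers. Each alarm lengthens the marker, so
$$\mathrm{KL}(P\,\|\,Q)\le\tfrac1{20}E_P[\text{number of alarms}]\le d/20. \tag{9}$$

*Step 3: success under $Q$.* Let $U_m(v)$ be the supremum of the success probability under $Q$ over procedures with $m$ queries, when the marker starts at $v$ and $\pi$ is uniform below $v$. The $Z_\pi$ are disjoint, so $U_0(v)\le Nk^{|v|-d}\le N\lambda^{|v|-d}$.

Without an alarm, the law of the first answer does not depend on $\pi\succeq v$. After an alarm at $w$, it does not depend on $\pi\succeq w$. For each $\pi$ we bound the probability of no alarm by one, and then average over $\pi$. This gives
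$$U_m(v)\le U_{m-1}(v)+\sup_x\sum_{w\in W}k^{-\ell_w}q_w\,U_{m-1}(w),$$
where the sum is empty if $v\not\preceq a(x)$. By (8) and induction,
$$U_m(v)\le N\lambda^{|v|-d}(1+\gamma)^m,\qquad \gamma=\min\{6,\ CH^2/(k\sigma_0^2)\}.$$
If $c$ is small enough, then $M\gamma\le d/10$. As $\log\lambda>0.4$, it follows that $Q(\text{success})\le e^{-d/5}$.

*Step 4: success under $P$.* The data processing inequality gives
$$P(\text{success})\,\log\frac1{Q(\text{success})}\le\mathrm{KL}(P\,\|\,Q)+\log2 .$$
With (9), we obtain $P(\text{success})\le1/4+5(\log2)/d\le1/2$. ∎

**Theorem 6.1.** *Let $p\le1/3$, $\sigma\ge0$, and $T\ge C\Lambda$. There exist $n\le CT^2/p$, a radius $R$, and a finite family of smooth functions satisfying Assumptions 2.1 and 2.2, with the following properties.*

(a) *A single gradient model returns the exact gradient with probability at least $p$, at every point and for every member of the family.*

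(b) *Suppose that a method makes any number of calls to this model, uses at most*
$$\frac{cT}{\Lambda}\Big(1+\frac{S}{p\Lambda^2}\Big)$$
*function evaluations, and returns at most $\exp(cT/\Lambda)$ points. Then, for some member of the family, with probability at least $1/2$ none of these points is $\epsilon$-stationary.*

*Proof.* Take $k=\lfloor1/p\rfloor-1$, so that $k\ge2$ and $k\ge1/(2p)$. For a depth $d\le T$ to be chosen, set
$$f_\pi(x)=A\,h_\pi(x/r),\qquad r=24C_2V\epsilon/L,\qquad A=24V\epsilon r .$$
By Lemmas 5.3 and 5.4, $\nabla f_\pi$ is $L$-Lipschitz and has norm at least $2\epsilon$ outside $rZ_\pi$. Assumption 2.2 holds for large $R$.

Since $V^2H\le C\Lambda$, we have $AH\le C_3\Lambda\epsilon^2/L$ for an absolute constant $C_3\ge1$. Choose $d=\lfloor T/(3C_3\Lambda)\rfloor$. Then $f_\pi(0)-\inf f_\pi\le3dHA\le\Delta$ and $n=1+dmk\le CT^2/p$. The hypothesis on $T$ gives $d\ge14$.

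At $x$, let the model return a uniformly random element of the set $\{\nabla f_\pi(x):\pi\text{ a leaf}\}$. By Lemma 5.2 this set has at most $k+1\le1/p$ elements, which proves (a).

The model does not depend on $\pi$, so its answers can be regarded as internal randomness of the method. Apply Lemma 6.1 with $\sigma_0=\sigma/A$. Since $k\sigma_0^2/H^2\ge S/(2C_3^2p\Lambda^2)$, we obtain (b). ∎

*Proof of Theorem 2.1.* Part (i) is contained in Theorem 3.1. Part (ii) follows from Theorem 4.1 with $\delta=1/8$ and from Proposition 4.1. Part (iii) follows from Theorems 3.1 and 6.1. ∎

## 7. Application to least squares and data assimilation

All our hard functions are smooth and bounded below. After adding a common constant they are positive, and so have the form $\frac12\|F\|^2$ with $F=(\sqrt{2f},0,\dots,0)$. The lower bounds therefore hold for nonlinear least squares. In the exact case they hold even if an evaluation returns the whole residual vector.

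Theorem 6.1 allows exponentially many output points. It thus also covers the usual stopping-time criterion, under which it is enough that some iterate be $\epsilon$-stationary. For $p\le1/3$, a method that runs for at most $\exp(cT/\Lambda)$ iterations needs at least of order $T/\Lambda$ function values in the worst case. In this sense the ratio test of [5] cannot be replaced by an occasional check. Likewise, the order $\epsilon^{-6}$ for noisy values is unavoidable, up to logarithms, for any method that tolerates such models.

In variational data assimilation, let $x$ be the departure from the background and write $f(x)=\frac12x^\top\mathbf B^{-1}x+\Phi(x)$, with background covariance $\mathbf B$. If the observation term $\Phi$ has a bounded gradient, Assumption 2.2 holds for $R\ge\|\mathbf B\|\sup\|\nabla\Phi\|$. Our lower bounds concern the worst model permitted by Assumption 2.3. A model with further structure, such as centered Gaussian errors, may be easier to use.

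## 8. Conclusions

Under Assumptions 2.1–2.3, we have determined up to logarithmic factors how many function values a probabilistic gradient model requires, both for exact values and for Gaussian noise with $\sigma\ge\epsilon^2/L$. Function values become necessary at $p=1/2$, but a single comparison suffices for every $p>1/3$. At and below $1/3$, nearly as many comparisons are needed as gradient descent takes steps.

Three questions remain open. We do not know whether the bounds for $1/3<p\le1/2$ can be attained with polynomially many gradient calls, whether they hold without Assumption 2.2, or whether the logarithmic factors are necessary.

## Appendix

*Proof of Lemma 5.1.* For $j<d$ and $s_j>0$, both $|\dot\psi_j|$ and $|\ddot\psi_j|$ are at most $C\sqrt{H/(1+s_j)}$. Both derivatives of $\psi_d$ are at most $C\sqrt H$. The positive $s_j$ are spaced $H$ apart, and the $e_{u_j}$ are orthonormal. Thus
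$$\|\dot y_u\|^2+\|\ddot y_u\|^2\le C\Big(H+\sum_{l=1}^d\frac1l\Big)\le C\log(kd).$$

Let $\ell=t-t_i$ and $\Psi=\sum_{j\ge i}\psi_j^2$. Each $\psi_j$ is nonnegative and nondecreasing, so
$$\Psi\le\|D\|^2\le3\Psi,\qquad D^\top\dot D\ge\dot\Psi/2\ge0 .$$
For $\ell\le0$ we have $D=0$. For $\ell>0$, at most $1+\ell/H$ terms of $\Psi$ are nonzero, and hence $\Psi\le64^2(H\ell+2\ell^2)$. If $\ell<1$, then $\|D\|\le128\sqrt H$, and (2) and (3) are immediate.

Let $\ell\ge1$ and $\omega=\max\{H,\ell-1\}$. If $s_d<1$, there are $1+\lfloor(\ell-1)/H\rfloor$ indices $j\ge i$ with $s_j\ge1$, each contributing $64^2H$ to $\dot\Psi$. If $s_d\ge1$, then $\dot\Psi=64^2((d-i+1)H+2s_d)$. In both cases $\dot\Psi\ge64^2\omega$.

Integration gives $\Psi\ge64^2(\ell-1)^2/2$, which implies (2). The upper bound on $\Psi$ gives $\|D\|\le256\,\omega$. Therefore $D^\top\dot D\ge2048\,\omega\ge8\|D\|$, which implies (3). ∎

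*Proof of Lemma 5.4.* In the variable $x=(Vt,y)$, Lemma 5.1 bounds the first two derivatives of $y-y_u(t)$, and hence of $\phi_u$, by absolute constants. The Hessian of $\tau_v$ is an average of the $\nabla^2\phi_u$ plus a covariance of the $\nabla\phi_u$. So the first two derivatives of $\tau_v$ and $\beta_v$ are also bounded by absolute constants. By Lemma 5.2(b), at most two nodes on $\pi$ contribute to $\nabla^2h_\pi(x)$. This gives $C_2$.

Let $t_*=(d+1)H+1$. Since $\tau_v\le t$ and $\sum_j\chi_j(t)\le2\min\{t,t_*\}$, we have $h_\pi\ge-t_*$. Also $h_\pi(0)=2$, so the gap is at most $3dH$.

For the last claim, constants in $O(\cdot)$ may depend on $k$ and $d$. The formulas for $\psi_j$ give $\|y_u-t\dot y_u\|=O(1+\sqrt{|t|})$. With $z_u=y-y_u(t)$,
$$x^\top\nabla\phi_u=t-\frac{\|z_u\|^2+z_u^\top(y_u-t\dot y_u)}{\rho_u}\le\phi_u+O(1+\sqrt{|t|}).$$
By (4), $x^\top\nabla\tau_v\le\tau_v+O(1+\sqrt{|t|})$ as well. The functions $s\chi_j'(s)$ are bounded above, and $s\chi_0'(s)=2s$ for $s\le0$. Writing $\emptyset$ for the root, we get
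$$x^\top\nabla h_\pi\ge t+2\max\{0,-\tau_\emptyset\}-O(1+\sqrt{|t|}).$$
Put $\omega=\max\{0,\|y\|-V|t|\}$. Since $\|y_u(t)\|\le V|t|$, we have $\tau_\emptyset\le t-\omega$. The first two terms on the right therefore sum to at least $\max\{t,2\omega-t\}\ge\max\{|t|,\omega\}$. This grows linearly in $\|x\|$ and dominates the remainder. ∎

*Proof of Lemma 5.5.* If at most one child of $a$ is lit, take $b=0$. Otherwise let $j=|a|+1$. By (4), there are leaves $u,u'$ below two different children with
$$\|y_u-y_{u'}\|\le\rho_u+\rho_{u'}<2(t-t_j)+H .$$
Together with (2), this gives $t-t_j<H$. The curves below each child $ai$ thus still coincide, at the point $\bar y+\psi e_{ai}$, where $\psi=\psi_j(t)$ and $\bar y$ does not depend on $i$. The displayed inequality also gives $\sqrt2\,\psi\le3H$.

Let $z=y-\bar y$, $r_i=\sqrt{1+\|z-\psi e_{ai}\|^2}$, and $r_0=\sqrt{1+\|z\|^2+\psi^2}$. Then $\tau_{ai}=t-r_i$ and $|r_i-r_0|\le2\psi|z^\top e_{ai}|/r_0$. The $e_{ai}$ are orthonormal, so
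$$\sum_{i=1}^k(r_i-r_0)^2\le4\psi^2\le18H^2 .$$
Take $b=\chi_j(t-r_0)$ and use the fact that $\chi_j$ is $2$-Lipschitz. ∎
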